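# Hawkes process with an unobserved diffusion-driven baseline: every place field identifies a generic environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hawkes process whose baseline is a function $g(X(t))$ of a reversible elliptic diffusion, when only the event times are recorded. The motivating example is a place cell, for which $X$ is the position of an animal and $g$ is the place field. For any state space and any diffusion coefficient, we exhibit a residual and prevalent class of drifts with the following property. Within this class, for *every* non-constant smooth bounded $g$ and every subcritical kernel, the law of the event times determines the state space, its dimension, the diffusion coefficient, the drift, $g$ and the kernel, up to a change of coordinates. The exceptional drifts do not depend on $g$. The result therefore covers fields that are radial, depend on a single coordinate, or are supported in a small ball, for which the hidden path itself cannot be reconstructed. An example shows that the restriction on the drift cannot be dropped.

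**Keywords:** Hawkes process, Latent covariate, Identifiability, Place cell, Hidden diffusion, Unique continuation

## 1. Introduction

The firing of a hippocampal place cell depends on its own past and on where the animal is. Sadeler Perrin, Bonnet, Dion-Blanc and Samson [18] model this by a diffusion

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)\tag{1}$$

and a point process $N=(N_1,\dots,N_d)$ with intensity

$$\lambda_i(t)=g_i(X(t))+\sum_{j=1}^d\int_{(-\infty,t)}h_{ij}(t-s)\,dN_j(s).\tag{2}$$

They develop likelihood inference and tests for parametric $g$ and $h$ when $X$ is recorded.

Often the covariate is not recorded, and even its dimension is unknown. A neuron downstream of a place cell is in this situation, since it receives spikes and not coordinates. We ask how much of (1)–(2) is determined by $N$ alone.

One could hope to recover the path of $X$ from that of $g(X)$ for a sufficiently generic $g$. However, the fields used in practice are not generic. Those simulated in [18] are radial or depend on one coordinate. If $\sigma=I$ and $g$ depends only on $x_1$, Girsanov's theorem shows that no finite stretch of $g(X)$ determines the other coordinates. A localized field does not even respond on most of the arena.

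We show that the *law* of $N$ nevertheless determines the whole model, whatever the non-constant smooth field, provided the drift avoids a negligible set. For instance, for generic $V$, the law of the first coordinate of $dX=\nabla V(X)dt+dW$ in $\mathbb R^m$ determines $V$ up to an isometry. So does the law of the distance from $X$ to any one point.

### State of the Art

Hawkes processes with a latent baseline are fitted in [16]. Jung and Lee [13] study the spurious cross-excitation created by a latent signal. Petrillo [17] shows that the exponential Hawkes process is itself a Cox process, so the kernel is not identifiable without some restriction on the baseline. These works concern the separation of kernel and baseline, and not the dynamics behind the baseline. In neuroscience, Curto and Itskov [7] recover the topology and the approximate geometry of an arena from spikes alone. They use a population of cells whose convex fields cover it.

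Reconstruction from one scalar signal goes back to Takens [22], and [21] extends it to stochastic forcing. These theorems require a generic observable and reconstruct the state. For diffusions, the quadratic variation of $g(X)$ supplies further functions of the state [12], but it supplies nothing new for a linear or radial $g$. In scenery reconstruction, Gross [8] recovers subsets of a flat torus from their trace along a Brownian motion with a suitable drift. There the space and the motion are known. See also [2] for another reconstruction of heat geometry from a scalar process.

On a finite state space the analogue of our result is false [5, 14]. Take a reversible chain with positive rates, and two states on which $g$ agrees. Conjugating the symmetrized generator by small rotations in the plane of these two states gives a continuum of chains with the same law for $g(X)$.

In inverse problems, the boundary control method of Belishev and Kurylev [4] recovers a manifold from spectral data on its boundary. Helin, Lassas, Oksanen and Saksala [10] recover it from wave measurements in an open set. Both use data resolved point by point in space, whereas $g$ does not distinguish the points of a level set. Arendt, Biegert and ter Elst [1] show that an order isomorphism intertwining two heat semigroups comes from an isometry. In our problem the intertwining operator has no positivity property a priori. We know of no earlier identifiability result in arbitrary dimension that holds for all observables at once.

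### Contribution and paper organization

- We give a local non-resonance condition on the drift, which does not involve $g$, and prove that it holds generically on every state space (Theorem 3.2).
- Under this condition, every non-constant smooth field identifies the complete model (Theorem 3.3). The main new step is Proposition 3.7, which uses the drift to separate the points of a level set of $g$.
- We construct a flat environment and a curved one that produce the same spike trains, so the condition cannot be omitted.

Section 2 defines the model and separates the kernel from the baseline. Section 3 states the main results and discusses the assumptions. Section 4 derives consistent estimation from one trajectory. The remaining proofs are in the appendices.

## 2. Hawkes process with a latent diffusion-driven baseline

### 2.1. Notation

Throughout, $M$ is a connected smooth Riemannian manifold of dimension $m\ge1$, with a smooth and possibly empty boundary. Its interior is $M^\circ$. For $A\subset M$ we write $A^t=\{x:\operatorname{dist}(x,A)<t\}$. The space of formal power series in $r$ is $\mathbb R[[r]]$. Objects attached to a second model carry a prime.

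### 2.2. Model description

**Assumption 2.1 (Covariate).** $M$ is complete as a metric space, $V\in C^\infty(M)$, and $\pi=e^{2V}\mathrm{vol}$ is a probability measure. The process $(X(t))_{t\in\mathbb R}$ is the stationary diffusion with generator

$$L=\tfrac12\Delta+\nabla V\cdot\nabla,$$

normally reflected at the boundary.

More precisely, $L$ is the self-adjoint operator on $L^2(\pi)$ associated with the closure of the form $\frac12\int|\nabla f|^2d\pi$ on $C_c^\infty(M)$. We write $P_t=e^{tL}$. Any $V$ with $e^{2V}$ integrable can be normalized by adding a constant.

This setting contains every equation (1) with smooth coefficients, bounded positive definite $\sigma\sigma^\top$, and a reversible invariant probability. The metric is then $(\sigma\sigma^\top)^{-1}$. It also contains bounded arenas with walls and obstacles.

**Assumption 2.2 (Point process).** The functions $g_i:M\to[0,\infty)$ are smooth and bounded, and none is identically zero. The kernels $h_{ij}$ are nonnegative and integrable on $(0,\infty)$, and $K=(\|h_{ij}\|_{L^1})_{i,j}$ has spectral radius less than one.

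We take for $N$ the stationary solution of (2) given by the cluster construction [9]. Given $X$, immigrants of type $j$ arrive as a Poisson process of rate $g_j(X(s))$. Each event of type $j$ at time $s$ has children of type $i$ at rate $h_{ij}(\cdot-s)$.

A *model* is a quadruple $\mathfrak m=(M,V,g,h)$ satisfying both assumptions. Two models are *isomorphic* if $h'=h$ almost everywhere and there is an isometry $p:M'\to M$ with $V'=V\circ p$ and $g'=g\circ p$.

### 2.3. Separation of the kernel and the baseline

**Proposition 2.3.** *If $N$ and $N'$ have the same law, then $h=h'$ almost everywhere, and the processes $g(X)$ and $g'(X')$ have the same law.*

The proof is in Appendix B. All later arguments use only the law of $g(X)$. They therefore apply to any observation scheme that determines this law.

## 3. Identifiability from the event times

### 3.1. Assumption on the drift

The drift enters through the function

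$$q=\Delta V+|\nabla V|^2,\qquad\text{for which}\qquad e^{V}(-2L)e^{-V}=-\Delta+q.\tag{3}$$

Let $s$ be an embedding of a neighbourhood of $0\in\mathbb R^{m-1}$ into $M^\circ$, with unit normal $\nu$. In the coordinates $(r,y)\mapsto\exp_{s(y)}(r\nu(y))$, the metric reads $dr^2+\sum a_{ij}(r,y)\,dy_i\,dy_j$. Let $(a^{ij})$ be the inverse of $(a_{ij})$, write $\partial_i=\partial/\partial y_i$, and set

$$\varrho=\det(a_{ij})^{1/4},\qquad w=\varrho^{-1}\Big(\partial_r^2\varrho+\sum_{i,j}\partial_i(a^{ij}\partial_j\varrho)\Big).$$

A *surface element* $\tau$ is the 4-jet of $s$ at $0$ together with the choice of normal. Its base point is $s(0)$, and its normal geodesic is $\gamma_\tau(r)=\exp_{s(0)}(r\nu(0))$. Let $\mathcal E(\tau)\subset\mathbb R[[r]]$ be the span of the Taylor series at $r=0$ of the finitely many functions

$$w(r,0),\qquad \partial_y^\alpha a^{ij}(r,0)\quad(|\alpha|\le2).\tag{4}$$

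These involve at most four derivatives of $s$. They therefore depend only on $\tau$, and do so smoothly. They do not involve $V$. When $m=1$, $\tau$ is a point with a direction and $\mathcal E(\tau)=0$.

**Assumption 3.1 (Non-resonance on an open set $O\subset M^\circ$).** For every $n\ge1$ and all surface elements $\tau_1,\dots,\tau_n$ with distinct base points in $O$, the Taylor series of $q\circ\gamma_{\tau_1},\dots,q\circ\gamma_{\tau_n}$ are linearly independent modulo $\mathcal E(\tau_1)+\dots+\mathcal E(\tau_n)$.

We call $V$ *non-resonant* if this holds with $O=M^\circ$. In a Euclidean arena the functions (4) are rational in $r$. It then suffices that no nontrivial combination $\sum_i\alpha_i\,q(x_i+r\nu_i)$, with distinct $x_i$ and unit $\nu_i$, has the Taylor series of a rational function.

Let $\mathcal W$ be any Fréchet space of bounded smooth functions that contains $C_c^\infty(M^\circ)$ and embeds continuously in $C^\infty(M)$. Examples are $C^\infty(M)$ for compact $M$, and $C_b^\infty(\mathbb R^m)$.

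**Theorem 3.2 (Genericity).** *Fix $M$ and a smooth family of potentials $(V_\eta)_{\eta\in\mathbb R^k}$, with $k\ge0$. There is a residual and prevalent set of $\phi\in\mathcal W$ such that $V_\eta+\phi$ is non-resonant for every $\eta$.*

The proof is in Appendix C. Prevalence is the infinite-dimensional notion of "almost every" of [11]. The case $k=0$ says that almost every potential is non-resonant. The general case says that the resonant potentials have infinite codimension.

### 3.2. Main result

**Theorem 3.3 (Identifiability).** *Let $\mathfrak m$ be a model in which $g_1$ is not constant and Assumption 3.1 holds on $O=\{x\in M^\circ:\nabla g_1(x)\ne0\}$. Let $\mathfrak m'$ be any model such that $N'$ has the law of $N$.*

1. *We have $h'=h$ almost everywhere and $m'\ge m$.*
2. *If $m'=m$, there is a 1-Lipschitz surjection $p:M'\to M$ such that $g'=g\circ p$ and $p(X')$ has the law of $X$. It is a local isometry on $p^{-1}(M^\circ)$.*
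3. *The two models are isomorphic in each of the following cases:*
   - *(a) $V'$ is non-resonant;*
   - *(b) $m'=m$ and $M$ is simply connected without boundary.*

The map $p$ in part 2 need not be injective, since lifting a model to a finite cover does not change the law of $N$. Case (b) includes every state space diffeomorphic to $\mathbb R^m$, and assumes no non-resonance of $V'$. For a localized field, the metric, the walls and the drift outside the field are unrestricted, and they are still determined.

Theorems 3.2 and 3.3 together give the statement of the abstract.

**Corollary 3.4.** *On every state space, almost every potential is non-resonant. Among all models, of all dimensions, with a non-resonant potential and a non-constant $g$, the law of $N$ determines the model up to isomorphism. This holds in particular for a single cell, $d=1$.*

**Sketch of proof.** Reversibility turns the equality of laws into an operator $U$ that intertwines the two generators and the two fields. We must show that $U$ is composition with a map.

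*Distances.* The operator $U$ also intertwines the two wave equations. By unique continuation, it intertwines the signed distances $r$ to a level set of $g_1$. For a radial field this gives only the radius.

*Points of a level set.* Near the level set, $-2L$ is conjugate to $-\partial_r^2+A$, where $A$ acts tangentially. Commutators show that $U$ intertwines every derivative $\partial_r^kA$. These are infinitely many operators, all of order at most two. At a point $x'$ of the second model, finitely many linear conditions make a combination of them vanish. In the first model, non-resonance allows such a combination to be close to the identity near any prescribed point, with finitely many exceptions. Hence $Uf(x')$ depends on $f$ only near finitely many points.

*Conclusion.* When $m'=m$, non-resonance reduces these points to one. Distance functions then carry the correspondence to all of $M$.

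### 3.3. Intermediate results

In this subsection, $g(X)$ and $g'(X')$ have the same law.

**Proposition 3.5.** *There is a contraction $U:L^2(\pi)\to L^2(\pi')$ such that $U1=1$, $U^*1=1$, $UP_t=P'_tU$, and $U(\varphi(g)k)=\varphi(g')\,Uk$ for all $k\in L^2(\pi)$ and all bounded Borel $\varphi$.*

Let $Z$ be the disjoint union of $M$ and $M'$, with the two components at infinite distance. Call a bounded Borel function $f$ on $Z$ *shared* if

$$U(f|_M\,k)=f|_{M'}\,Uk\qquad\text{for all }k\in L^2(\pi).$$

Shared functions form an algebra that contains the constants and is closed under bounded pointwise limits. Since $U1=1$ and $U^*1=1$, they satisfy $\int_M f\,d\pi=\int_{M'}f\,d\pi'$.

**Proposition 3.6.**

1. *If $F\subset Z$ is the zero set of a continuous shared function, then $\min(\operatorname{dist}(\cdot,F),R)$ is shared for every $R>0$.*
2. *Suppose that, for some nonempty open $O\subset M^\circ$, every $f\in C_c^\infty(O)$ is the restriction to $M$ of a continuous shared function. Then there is a 1-Lipschitz surjection $p:M'\to M$ such that $U\varphi=\varphi\circ p$ for all bounded Borel $\varphi$.*

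Both propositions are proved in Appendix D. The first is the Gelfand–Naimark–Segal construction. The second adapts the central idea of the boundary control method, that waves recognize metric neighbourhoods [3, 4].

By elliptic regularity, each $x'\in M'$ defines a distribution $\kappa_{x'}:f\mapsto(Uf)(x')$ on $M^\circ$.

**Proposition 3.7.** *Suppose Assumption 3.1 holds on $\{x\in M^\circ:\nabla g_1(x)\ne0\}$. Let $x'\in M'^\circ$ be such that $c=g_1'(x')$ is a regular value of both $g_1|_{M^\circ}$ and $g'_1|_{M'^\circ}$. Then the support of $\kappa_{x'}$ lies in $\{g_1=c\}$ and has at most $m'(m'+1)/2$ points.*

This is proved in Appendix E, and Theorem 3.3 in Appendix F. Proposition 3.7 has a classical analogue. The kernel of $U$ solves an ultrahyperbolic equation and is carried by a characteristic hypersurface. It resembles the undistorted progressing waves of [6, Chapter VI], which exist only for special coefficients.

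### 3.4. Discussion of the assumptions

**Non-resonance.** Some condition is clearly needed, because a coordinate that evolves independently of $g(X)$ is invisible. There is also a less obvious obstruction. On $\mathbb R^2$, let $\beta(x_1)=2+\sin x_1$ and

$$H=-\partial_1^2-\partial_2^2+x_1^2+\beta(x_1)x_2^2,\qquad H'=-\partial_1^2-\beta(x_1)\partial_2^2+x_1^2+x_2^2 .$$

The Fourier transform in $x_2$ conjugates $H$ to $H'$ and commutes with functions of $x_1$. The two operators have the same simple lowest eigenvalue $E$. Their positive normalized ground states $\psi$ and $\psi'$ correspond under the transform.

The operators $L=-\frac12\psi^{-1}(H-E)\psi$ and $L'=-\frac12\psi'^{-1}(H'-E)\psi'$ generate diffusions satisfying Assumption 2.1. The finite-dimensional laws of their first coordinates are given by expressions

$$\big\langle\psi,\ \varphi_0(x_1)\,e^{-t_1(H-E)/2}\,\varphi_1(x_1)\cdots e^{-t_n(H-E)/2}\,\varphi_n(x_1)\,\psi\big\rangle,$$

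so they coincide. Every field $g(x_1)$ thus gives the same spike trains in the two models. Yet the first metric is flat, and the second, $dx_1^2+dx_2^2/\beta(x_1)$, is not. Parts 2 and 3(b) of Theorem 3.3 therefore fail without Assumption 3.1.

**Boundedness and smoothness.** Boundedness of $g$ is what separates the kernel from the baseline, and by [17] some such restriction is necessary. Smoothness provides smooth level sets. We do not know whether continuity would suffice.

**Reversibility and ellipticity.** Reversibility is used to construct $U$. Ellipticity is used for regularity and unique continuation. The Kramers oscillator simulated in [18] is not covered.

## 4. Inference from one trajectory

Let $(\mathfrak m_\theta)_{\theta\in\Theta}$ be pairwise non-isomorphic models as in Corollary 3.4, indexed by a compact metric space. Fix a sequence $(f_k)$ in $C_c(\mathbb R;[0,\infty)^d)$ whose Laplace functionals determine the law of a point process. Set

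$$\mathcal L_k(\theta)=\mathbb E_\theta\,e^{-\int f_k\cdot dN},\qquad \widehat{\mathcal L}_{k,T}=\frac1T\int_0^T\exp\Big(-\int_{[0,T]}f_k(s-t)\cdot dN(s)\Big)dt .$$

**Corollary 4.1.** *Suppose that each $\mathcal L_k$ is continuous on $\Theta$. Then any minimizer $\widehat\theta_T$ of $\sum_k2^{-k}|\widehat{\mathcal L}_{k,T}-\mathcal L_k(\theta)|$ converges almost surely to the true parameter $\theta^\star$.*

*Proof.* The kernel of $L$ consists of the constants, so $X$ is mixing. The process $N$ is a shift-equivariant function of $X$ and an independent marked Poisson process, so it is ergodic. Hence $\widehat{\mathcal L}_{k,T}\to\mathcal L_k(\theta^\star)$ almost surely for all $k$, the edge effects being $O(1/T)$. The contrast then converges uniformly to $\sum_k2^{-k}|\mathcal L_k(\theta^\star)-\mathcal L_k(\theta)|$. This limit is continuous, and by Corollary 3.4 it vanishes only at $\theta^\star$. ∎

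## 5. Conclusion and discussion

For a generic reversible covariate, identification does not require the covariate to be recorded. Any one cell whose baseline varies with it carries the whole environment in the law of its spikes.

The result is qualitative. Corollary 4.1 gives no rate, and the use of unique continuation suggests that recovery far from the field is slow. We have also not described the resonant models of dimension greater than $m$ that reproduce a given law. The main open question is the extension to non-reversible drifts, for which the construction of $U$ is unavailable.

## Appendix A. Technical results

We use three known facts.

**(A1) Infinite divisibility.** An infinitely divisible law with bounded support is a point mass, and its Lévy measure is zero [19, Section 24].

**(A2) Elliptic regularity.** The elements of $\bigcap_kD(L^k)$ are smooth up to the boundary and have zero normal derivative there. Their derivatives on compact sets are controlled by the graph norms.

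**(A3) Waves.** Let $C(s)=\cos(s\sqrt{-2L})$. For $A\subset M$ open, $t>0$ and $k\in L^2(\pi)$,

$$\mathbf 1_A\,C(s)k=0\ \text{ for all }|s|<t\quad\Longleftrightarrow\quad\mathbf 1_{A^t}\,k=0 .$$

The implication from right to left is finite speed of propagation [20]. The converse follows from the global form of Tataru's theorem [23]; see [15, Sections 3.4–3.5]. That theorem states that a smooth solution of $\partial_s^2u=2Lu$ on $(-t,t)\times M^\circ$ which vanishes on $(-t,t)\times A$ also vanishes wherever $\operatorname{dist}(x,A)<t-|s|$. It is proved along paths in $M^\circ$, so the boundary condition plays no role. For general $k$, apply it to $C(s)k$ mollified in $s$ and pass to the limit.

## Appendix B. Proof of Proposition 2.3

**The kernel.** The intensity of $N_i$ in the natural filtration of $N$ is the predictable projection of (2). The sum in (2) is already predictable, and the projection of the baseline is bounded. This intensity is determined almost everywhere by the law of $N$. Comparing the two models and using stationarity, we find that

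$$\zeta_i=\sum_j\int_{(-\infty,0)}(h_{ij}-h'_{ij})(-s)\,dN_j(s)$$

is a bounded random variable.

Given $X$, the variable $\zeta_i$ is an absolutely convergent sum over a Poisson process of clusters. It is thus infinitely divisible, and its Lévy measure is the intensity of the nonzero cluster contributions. By (A1) this measure vanishes.

An immigrant of type $j$ at time $s<0$ is childless with probability $\exp(-\sum_lK_{lj})>0$, and it then contributes $(h_{ij}-h'_{ij})(-s)$. Therefore

$$\int_{-\infty}^0g_j(X(s))\,\mathbf 1\{h_{ij}(-s)\ne h'_{ij}(-s)\}\,ds=0\quad\text{almost surely.}$$

Taking expectations and using $\int g_j\,d\pi>0$ gives $h=h'$ almost everywhere.

**The baseline.** For $u:\mathbb R\to\mathbb R^d$ put

$$(\mathcal Hu)_j(s)=\sum_i\int_s^\infty h_{ij}(t-s)u_i(t)\,dt,\qquad I(u)=\int g(X(s))\cdot u(s)\,ds .$$

The norms of $\mathcal H^n$ on $L^1$ and $L^\infty$ decay geometrically. For measurable $f\ge0$, the cluster construction gives $\mathbb Ee^{-\int f\cdot dN}=\mathbb Ee^{-I(u)}$, where $u$ takes values in $[0,1]^d$ and solves, componentwise,

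$$1-u=\exp(-f-\mathcal Hu).$$

This solution is unique, because two solutions satisfy $|u-\tilde u|\le\mathcal H|u-\tilde u|$.

Let $z\ge0$ be bounded and integrable, and set $v=\sum_{n\ge0}\mathcal H^nz$. For small $\varepsilon>0$,

$$f:=-\log(1-\varepsilon v)-\varepsilon\mathcal Hv\ \ge\ \varepsilon z\ \ge\ 0,$$

and the corresponding solution is $u=\varepsilon v$. Hence $\mathbb Ee^{-\varepsilon I(v)}$ is the same in both models.

Any bounded integrable $v$ equals $v_+-v_-$, with $v_\pm=\sum_n\mathcal H^n\big((v-\mathcal Hv)^\pm\big)$. The bounded pair $(I(v_+),I(v_-))$ has the same Laplace transform in both models for small nonnegative arguments, hence the same law. So $I(v)$ has the same law in both models for every such $v$. The Cramér–Wold theorem and the continuity of paths conclude the proof. ∎

## Appendix C. Proof of Theorem 3.2

Fix $n\ge1$. Let $\mathcal P$ be the finite-dimensional manifold of tuples $\omega=(\eta,\tau_1,\dots,\tau_n,\alpha,z)$. Here the $\tau_i$ have distinct base points $x_i$, the vector $\alpha\in\mathbb R^n$ has norm one, and $z$ lists one real coefficient for each function (4) of each $\tau_i$. Let $e_\omega(r)$ be the corresponding linear combination of these functions.

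Put $D=\dim\mathcal P+1$. With $q$ computed from $V=V_\eta+\phi$, let $G(\omega,\phi)\in\mathbb R^D$ consist of the Taylor coefficients of orders $0,\dots,D-1$ of

$$\sum_i\alpha_i\,q(\gamma_{\tau_i}(r))-e_\omega(r).$$

It is a smooth function of $\omega$ and of the $(D+1)$-jets of $\phi$ at the $x_i$.

For a compact $\mathcal K\subset\mathcal P$, the set

$$\mathcal B=\{\phi\in\mathcal W:\ G(\omega,\phi)=0\text{ for some }\omega\in\mathcal K\}$$

is closed. As $n$ and $\mathcal K$ vary, countably many such sets cover all $\phi$ for which some $V_\eta+\phi$ is resonant.

By compactness, there is a finite-dimensional space $\Psi\subset C_c^\infty(M^\circ)$ that realizes all $(D+1)$-jets at $(x_1,\dots,x_n)$, for every $\omega$ in an open neighbourhood $\mathcal O$ of $\mathcal K$. Fix $\phi$. We claim that $(\omega,\psi)\mapsto G(\omega,\phi+\psi)$ is a submersion on $\mathcal O\times\Psi$.

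Choose $i$ with $\alpha_i\ne0$, and let $r$ be a normal coordinate function for $\tau_i$. For $0\le j<D$, vary the potential in a direction $\dot\psi\in\Psi$ that has the jet of $r^{j+2}$ at $x_i$ and zero jet at the other base points. The derivative of $q$ is $\Delta\dot\psi+2\nabla V\cdot\nabla\dot\psi$. Along $\gamma_{\tau_i}$ it equals

$$(j+2)(j+1)\,r^j+O(r^{j+1}).$$

These $D$ variations of $G$ form a triangular system with nonzero diagonal, which proves the claim.

The zero set of this submersion is a manifold of dimension $\dim\Psi-1$, so its projection on $\Psi$ is Lebesgue null. Thus $\mathcal B$ meets every translate of $\Psi$ in a null set. It is therefore nowhere dense, and its complement is prevalent. A countable intersection of prevalent sets is prevalent [11], and the theorem follows. ∎

## Appendix D. Proofs of Propositions 3.5 and 3.6

### D.1. Proof of Proposition 3.5

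Consider the vectors

$$\xi=\varphi_0(g)\,P_{t_1}\,\varphi_1(g)\cdots P_{t_n}\,\varphi_n(g)\,1\in L^2(\pi),$$

with bounded Borel $\varphi_k$, and their counterparts $\xi'\in L^2(\pi')$. Let $\tilde\xi$ be a second such vector, and put $s_k=t_1+\dots+t_k$. The Markov property and reversibility give

$$\langle\xi,\tilde\xi\rangle=\mathbb E\Big[\prod_k\varphi_k\big(g(X(s_k))\big)\prod_l\tilde\varphi_l\big(g(X(-\tilde s_l))\big)\Big]=\langle\xi',\tilde\xi'\rangle .$$

So $\xi\mapsto\xi'$ extends to a unitary map between the closed linear spans. These spans contain $1$ and are invariant under the self-adjoint operators $P_t$ and $\varphi(g)$, or their primed versions. Their orthogonal complements are therefore invariant too. Extending the map by zero gives $U$. ∎

By the spectral theorem, $UC(s)=C'(s)U$, and $UL^k=L'^kU$ on $D(L^k)$. By (A2), $U$ maps $C_c^\infty(M^\circ)$ continuously into $C^\infty(M')$. The adjoint $U^*$ has all the same properties with the two models exchanged.

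### D.2. Proof of Proposition 3.6

**Part 1.** Let $A\subset Z$ be open with $\mathbf 1_A$ shared. If $k\in L^2(\pi)$ vanishes on $A^t$, then (A3) gives

$$\mathbf 1_A\,C'(s)Uk=U\,\mathbf 1_A\,C(s)k=0\qquad(|s|<t).$$

By (A3) on $M'$, the function $Uk$ vanishes on $A^t$. Thus $\mathbf 1_{A^t}U(1-\mathbf 1_{A^t})=0$. The same argument for $U^*$ gives $(1-\mathbf 1_{A^t})U\mathbf 1_{A^t}=0$. So $\mathbf 1_{A^t}$ is shared, and hence so is

$$\min(\operatorname{dist}(\cdot,A),R)=\int_0^R(1-\mathbf 1_{A^t})\,dt .$$

If $F=\{f=0\}$ with $f$ continuous and shared, apply this to $A_n=\{|f|<1/n\}$. Closed balls are compact, so $\operatorname{dist}(\cdot,A_n)$ increases to $\operatorname{dist}(\cdot,F)$. This proves part 1.

**Part 2.** For $x,y\in Z$, write $x\sim y$ if every continuous shared function takes the same value at $x$ and $y$. Let $F_x$ be the class of $x$. Since $Z\times Z$ is second countable, the relation is defined by countably many such functions $f_k$, with $|f_k|\le1$. Then $F_x$ is the zero set of $\sum_k2^{-k}|f_k-f_k(x)|$. By part 1,

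$$y\sim z\quad\Longrightarrow\quad\operatorname{dist}(y,F_x)=\operatorname{dist}(z,F_x).\tag{5}$$

Each class $F$ meets both $M$ and $M'$. Otherwise $\min(\operatorname{dist}(\cdot,F),1)$ would have integral one on one component and a smaller integral on the other.

Let $E=\{x\in M:F_x\cap M=\{x\}\}$. By hypothesis $O\subset E$. By (5),

$$x\in E,\quad y,z\in M,\quad y\sim z\quad\Longrightarrow\quad\operatorname{dist}(y,x)=\operatorname{dist}(z,x).\tag{6}$$

The set $E$ is closed. Indeed, if $x_n\in E$ tends to $x$ and $z\in F_x\cap M$, then $\operatorname{dist}(z,x_n)=\operatorname{dist}(x,x_n)\to0$.

Now let $x\in M^\circ$ lie in the closure of the interior of $E$, and let $B\subset M^\circ$ be a small strongly convex ball centred at $x$. Take $y\in B$ and $z\in F_y\cap M$. Since $x\in E$, (6) gives $z\in B$. It also gives $\operatorname{dist}(y,\cdot)^2=\operatorname{dist}(z,\cdot)^2$ on a nonempty open subset of $B$. Taking gradients at a point $x_0$ of this subset yields $\exp_{x_0}^{-1}y=\exp_{x_0}^{-1}z$, so $y=z$. Thus $B\subset E$. As $M^\circ$ is connected and $E$ is closed, $E=M$.

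Let $p(x')$ be the unique point of $F_{x'}\cap M$. The map $p$ is onto, and by (5)

$$\operatorname{dist}(p(x'),x)=\operatorname{dist}(x',F_x)\qquad(x\in M,\ x'\in M').$$

In particular $p$ is 1-Lipschitz. Moreover the pair $(\varphi,\varphi\circ p)$ is shared when $\varphi=\min(\operatorname{dist}(\cdot,x),R)$. These functions generate the Borel $\sigma$-field of $M$. By the monotone class theorem, the pair is shared for every bounded Borel $\varphi$. Taking $k=1$ gives $U\varphi=\varphi\circ p$. ∎

## Appendix E. Proof of Proposition 3.7

Let $S=\{x\in M^\circ:g_1(x)=c\}$. It is a smooth hypersurface on which $\nabla g_1\neq0$. A test function vanishing near $S$ has the form $(g_1-c)k$ with $k\in C_c^\infty(M^\circ)$. Its image $(g_1'-c)Uk$ vanishes at $x'$. So $\operatorname{supp}\kappa_{x'}\subset S$.

Regard $(g_1,g_1')$ as one function $g_1$ on $Z$. By Proposition 3.6, the function

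$$r=\operatorname{sign}(g_1-c)\,\min\big(\operatorname{dist}(\cdot,\{g_1=c\}),1\big)$$

is shared. Near $x'$, and near each point of $S$, it is the normal coordinate of Section 3.1.

**Step 1: the tangential operators are intertwined.** Fix coordinates $(r,y')$ near $x'$. Let $Y$ be a relatively compact coordinate patch of $S$, and use coordinates $(r,y)\in(-\delta,\delta)\times Y$ with $\delta$ small. By (3) and the expression of $\Delta$ in these coordinates,

$$e^V\varrho\,(-2L)\,(e^V\varrho)^{-1}=-\partial_r^2+A,\qquad A=-\sum_{i,j}\partial_i\,a^{ij}\partial_j+w+q .$$

The same formula defines $A'$ near $x'$. For $v\in C_c^\infty((-\delta,\delta)\times Y)$, define a smooth function near $x'$ by

$$Jv=e^{V'}\varrho'\;U\big(v/(e^V\varrho)\big).$$

Then $J(rv)=rJv$ and $J(-\partial_r^2+A)v=(-\partial_r^2+A')Jv$.

Since $[-\partial_r^2+A,\,r]=-2\partial_r$, it follows that $J\partial_r=\partial_rJ$, and hence $JA=A'J$. Repeated commutators with $\partial_r$ give

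$$JA^{(k)}=A'^{(k)}J\qquad(k\ge0),\tag{7}$$

where $A^{(k)}$ is obtained by differentiating the coefficients of $A$ in $r$, $k$ times.

The functional $v\mapsto(Jv)(x')$ vanishes on multiples of $r$. It therefore equals $\langle\bar\kappa,v(0,\cdot)\rangle$ for a distribution $\bar\kappa$ on $Y$, whose support is $Y\cap\operatorname{supp}\kappa_{x'}$.

A finitely supported real sequence $\ell=(\ell_k)$ acts on functions of $r$, and on their Taylor series, by $F[\ell]=\sum_k\ell_k\,\partial_r^kF|_{r=0}$. Put

$$A[\ell]=-\sum_{i,j}\partial_i\,a^{ij}[\ell]\,\partial_j+(w+q)[\ell],$$

which is a differential operator on $Y$.

Let $\mathcal E'\subset\mathbb R[[r]]$ be the span of the Taylor series of the coefficients of $A'$ along the normal geodesic through $x'$. A second-order operator in $m'-1$ variables has $n_0=m'(m'+1)/2$ coefficients, so $\dim\mathcal E'\le n_0$. This space does not depend on $Y$.

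If $\ell$ annihilates $\mathcal E'$, all coefficients of $\sum_k\ell_kA'^{(k)}$ vanish at $x'$. By (7),

$$\langle\bar\kappa,A[\ell]\,e\rangle=0\qquad\text{for all }e\in C_c^\infty(Y).\tag{8}$$

**Step 2: there are at most $n_0$ exceptional points.** Call a point of $S$ *exceptional* if it is the base point of a surface element $\tau$ for which the Taylor series of $q\circ\gamma_\tau$ lies in $\mathcal E(\tau)+\mathcal E'$. If there were $n_0+1$ such points, a nontrivial linear combination would cancel their components in $\mathcal E'$. This would contradict Assumption 3.1.

Let $y_0\in Y$ be non-exceptional, and let $\tau$ be the surface element given by the chart at $y_0$. Every finite-dimensional subspace of $\mathbb R[[r]]$ injects into the series truncated at some finite order. So there is a finitely supported $\ell$ that annihilates $\mathcal E(\tau)+\mathcal E'$ and takes the value one on $q\circ\gamma_\tau$. That is,

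$$\ell\text{ annihilates }\mathcal E',\qquad\partial_y^\alpha a^{ij}[\ell](y_0)=0\ \ (|\alpha|\le2),\qquad(w+q)[\ell](y_0)=1.\tag{9}$$

**Step 3: $\bar\kappa$ vanishes away from the exceptional points.** If $m=1$, then $A[\ell]=1$ at $y_0$, and (8) gives the claim. Let $m\ge2$, and suppose that the set $\Sigma$ of non-exceptional points of $\operatorname{supp}\bar\kappa$ is nonempty.

Let $\Sigma_j$ be the set of $y_0\in\Sigma$ for which (9) has a solution $\ell$ supported in $\{0,\dots,j\}$ with $|\ell|\le j$. These sets are closed in the locally compact space $\Sigma$, and they cover it. By Baire's theorem there are an index $j$ and an open ball $B\Subset Y$ such that

$$\emptyset\ne B\cap\operatorname{supp}\bar\kappa\subset\Sigma_j .$$

Fix $e\in C_c^\infty(B)$ and $\varepsilon\in(0,1)$. A partition of unity writes $e$ as a sum of $O(\varepsilon^{-(m-1)})$ functions $\varphi\in C_c^\infty(B)$. Each has support of diameter at most $\varepsilon$ and satisfies $|\partial^\alpha\varphi|\le C_\alpha\varepsilon^{-|\alpha|}$.

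Only those $\varphi$ whose support contains a point $y_0\in\Sigma_j$ contribute to $\langle\bar\kappa,e\rangle$. For such a $\varphi$, take $\ell$ as in the definition of $\Sigma_j$. By (9) and Taylor's formula, on the support of $\varphi$ and for every $\alpha$,

$$\partial^\alpha a^{ik}[\ell]=O(\varepsilon^{3-|\alpha|}),\qquad\partial^\alpha\big(1-(w+q)[\ell]\big)=O(\varepsilon^{1-|\alpha|}).$$

The constants do not depend on $y_0$ or $\varepsilon$. Each application of $1-A[\ell]$ therefore gains a factor $\varepsilon$ without enlarging the support:

$$\big|\partial^\alpha(1-A[\ell])^n\varphi\big|\le C_{\alpha,n}\,\varepsilon^{\,n-|\alpha|}.$$

Let $n_1$ be the order of $\bar\kappa$ on $\overline B$. By (8),

$$|\langle\bar\kappa,\varphi\rangle|=\big|\langle\bar\kappa,(1-A[\ell])^n\varphi\rangle\big|\le C_n\,\varepsilon^{\,n-n_1}.$$

Take $n=n_1+m$ and sum over the pieces. This gives $\langle\bar\kappa,e\rangle=O(\varepsilon)$. So $\bar\kappa$ vanishes on $B$, which is a contradiction.

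The patches $Y$ cover $S$. Hence $\operatorname{supp}\kappa_{x'}$ consists of exceptional points, of which there are at most $n_0$. ∎

## Appendix F. Proof of Theorem 3.3

By Proposition 2.3, $h=h'$ and the results of Section 3.3 apply. The function $g_1'$ is not constant, so $O'=\{x'\in M'^\circ:\nabla g_1'(x')\ne0\}$ is nonempty.

**Step 1: the local form of $U$.** Let $n(x')$ be the cardinality of $\operatorname{supp}\kappa_{x'}$. Each function $Uf$ with $f\in C_c^\infty(M^\circ)$ is continuous. So if this support meets a given open set, it still does for nearby $x'$. Hence $n$ is lower semicontinuous.

By Sard's theorem, Proposition 3.7 applies at a dense set of points of $O'$. Thus $n\le n_0$ on all of $O'$. Every nonempty open subset of $O'$ contains an open set on which $n$ takes its maximal value over that subset. So $n$ is locally constant on a dense open set $O''\subset O'$.

Fix a point of $O''$, and choose disjoint coordinate balls $B_1,\dots,B_n\Subset M^\circ$ around the points of its support. For $x'$ in a neighbourhood $B'$, the support of $\kappa_{x'}$ consists of exactly one point $\Phi_i(x')$ in each $B_i$, and the maps $\Phi_i$ are continuous. Shrink $B'$, and choose $\chi_i\in C_c^\infty(B_i)$ equal to one near $\Phi_i(B')$. Put $c_i=U\chi_i$. We claim that

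$$Uf=\sum_{i=1}^nc_i\,(f\circ\Phi_i)\quad\text{on }B',\qquad f\in C_c^\infty(M^\circ).\tag{10}$$

Cover $\operatorname{supp}\chi_i$, up to a null set, by finitely many small disjoint open cubes $Q\subset B_i$. Approximating $\mathbf 1_Q\chi_i$ in $L^2$ by test functions supported in $Q$ shows that $U(\mathbf 1_Q\chi_i)$ vanishes almost everywhere on $B'\setminus\Phi_i^{-1}(Q)$. These functions add up to $c_i$, and the sets $\Phi_i^{-1}(Q)$ are disjoint. Hence, almost everywhere on $B'$, we have $U(\mathbf 1_Q\chi_i)=c_i\,(\mathbf 1_Q\circ\Phi_i)$, and $c_i=0$ outside the union of these sets.

Approximating $f$ by step functions now gives $U(\chi_if)=c_i\,(f\circ\Phi_i)$ on $B'$. The remainder $(1-\sum_i\chi_i)f$ vanishes near $\operatorname{supp}\kappa_{x'}$. This proves (10).

Each $c_i$ is smooth, and it does not vanish because $\Phi_i(x')$ belongs to the support. So $\Phi_i$ is smooth. Finally $n\ge1$, because test functions are dense in $L^2(\pi)$ and $U1=1$.

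**Step 2: the dimension.** For $f\in C_c^\infty(B_i)$, the identity $L'U=UL$ reads

$$L'\big(c_i\,(f\circ\Phi_i)\big)=c_i\,\big((Lf)\circ\Phi_i\big).\tag{11}$$

Apply it to $f^2$, where $f$ vanishes at $\Phi_i(x')$. This gives $|\nabla(f\circ\Phi_i)|(x')=|\nabla f|(\Phi_i(x'))$. So the transpose of $d\Phi_i$ is an isometric embedding, and $m'\ge m$. This proves part 1.

**Step 3: there is a single branch.** From now on $m'=m$, so each $\Phi_i$ is a local isometry. Put $u_i=c_i\,e^{V'-V\circ\Phi_i}$. By (3), identity (11) says that, locally and for every smooth $k$,

$$2\nabla u_i\cdot\nabla k+\big(\Delta u_i+(q\circ\Phi_i-q')\,u_i\big)\,k=0 .$$

Hence $\nabla u_i=0$, and then $q\circ\Phi_i=q'$.

Suppose $n\ge2$. Choose $x'\in B'$ to which Proposition 3.7 applies, and a unit-speed geodesic $\gamma'$ starting at $x'$. The curves $\Phi_1\circ\gamma'$ and $\Phi_2\circ\gamma'$ are unit-speed geodesics starting at distinct points of $O$, and $q$ takes the same values along both. This contradicts Assumption 3.1.

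So $n=1$. Applying (10) to test functions that equal one on $B_1$ and converge to $1$ in $L^2(\pi)$ gives $c_1=1$. Therefore, for all $f,k\in C_c^\infty(M^\circ)$,

$$U(fk)=Uf\cdot Uk\quad\text{and}\quad|Uf|\le\sup|f|\tag{12}$$

on $O''$, and by continuity on $O'$.

**Step 4: extension to the whole space.** Let $\Gamma$ be the set of critical values of $g_1'$ on $M'^\circ$. It is a Borel null set. Since $g_1$ is a submersion on $O$, the set $O\cap g_1^{-1}(\Gamma)$ is null. For $f\in C_c^\infty(O)$ we thus have

$$\mathbf 1_\Gamma(g_1')\,Uf=U\big(\mathbf 1_\Gamma(g_1)f\big)=0,$$

so $Uf$ vanishes almost everywhere outside $O'$. The same is true of $U(fk)$. Hence, for such $f$, (12) holds almost everywhere on $M'$. By density of the test functions $k$, the pair $(f,Uf)$ is a continuous shared function.

Proposition 3.6 now provides a 1-Lipschitz surjection $p$ with $U\varphi=\varphi\circ p$. In particular $g'=Ug=g\circ p$. The relation $U^*1=1$ shows that $p$ maps $\pi'$ to $\pi$. Together with $P'_t(\varphi\circ p)=(P_t\varphi)\circ p$, this shows that $p(X')$ has the law of $X$.

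By (A2), $f\circ p$ is smooth for every $f\in C_c^\infty(M^\circ)$. So $p$ is smooth on $p^{-1}(M^\circ)$, and the argument of Step 2 shows that $dp$ is a linear isometry there. This set contains no boundary point of $M'$, since at such a point every $f\circ p$ would have zero normal derivative. This proves part 2.

**Step 5: isomorphism.** In case (a), parts 1 and 2 also apply with the models exchanged and $U$ replaced by $U^*$. So $m'=m$, and $U^*\varphi=\varphi\circ p'$ for a 1-Lipschitz map $p':M\to M'$. Both maps preserve the measures, so $U$ and $U^*$ are isometries and hence inverse to each other. Thus $p$ and $p'$ are mutually inverse 1-Lipschitz maps, and $p$ is an isometry.

In case (b), $M'$ has no boundary by Step 4, and $p$ is a local isometry from a complete connected manifold. It is therefore a covering map. Since $M$ is simply connected, it is an isometry.

In both cases $p$ maps $\pi'$ to $\pi$, which gives $V'=V\circ p$. ∎
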